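# Distance-independent Stabilization of Angle-constrained Circular Formations: A Star-shapedness Criterion for Continuous Error-reducing Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents in the plane that form a ring, measure only bearings, and must reach prescribed angles different from $0$ and $\pi$. Zhao, Lin, Peng, Chen and Lee stabilized such formations locally, with a tolerance on the angle error that depends on the unmeasured distances. We ask when one tolerance can guarantee convergence, without collisions between neighbors, for all distances. Their law has no such tolerance for any target other than a triangle or a parallelogram. We then consider all continuous static local laws in which an agent's own motion never increases its own error. One of them has such a tolerance if and only if the target angles are those of a star-shaped polygon. For targets of nonzero turning number, the obstruction persists even if all bearings are shared in a common frame. Finally, if agents may increase their own errors, a Lipschitz local law succeeds for every target with no two parallel edges.

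## I. Introduction

Two aspects of a bearing-only formation controller concern us here.

The first is whether its guarantee can be checked from the measurements. Global convergence has been reported for angle-constrained triangles [3] and quadrilaterals [4], [5]. For rings of any size, Zhao, Lin, Peng, Chen and Lee [1], [2] proved local exponential and finite-time stability. They exclude collisions by taking the initial error small compared with the initial distances, which the agents cannot measure. Later work obtains local or global results under rigidity assumptions that long rings do not satisfy [6], [7], or with relative positions and communication [8].

The second aspect is how an agent responds to its error. In [1]–[3] it moves along the bisector of its angle, in the direction that corrects the angle. In [5] it may choose among a range of headings. Following that idea, we allow every velocity that cannot worsen the agent's own error, whatever the distances. We call such laws *error-reducing*.

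We determine when such a law can be *uniformly convergent*, meaning that small angle errors alone ensure convergence with no collision between neighbors. All laws below are continuous and static, and no target angle is $0$ or $\pi$.

1. A uniformly convergent, error-reducing local law exists exactly when the target has a star-shaped realization (Theorems 1 and 2). For nonzero turning number, the negative half also covers centralized laws. The positive half gives exponential or finite-time convergence, as in [1], at rates independent of the shortest edge.
2. The error-reducing hypothesis is needed. Without it, every target with no two parallel edges has a uniformly convergent Lipschitz local law (Theorem 3).
3. Unless the target is a triangle or a parallelogram, the law of [1] causes collisions from open sets of formations with arbitrarily small errors (Theorem 4).

Belabbas [9] found obstructions to global stabilization of distance-constrained formations. Our obstruction appears at arbitrarily small angle errors and comes from arcs that turn through at least $\pi$. It was suggested by the role of such arcs in curve shortening [10]. Lemma 1 adapts the total variation argument for difference schemes [11]. Realization of angle sequences is studied in [12], and we claim no priority for the elementary geometry in Lemma 3.

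Section II defines the laws, and Section III collects lemmas. Section IV proves Theorems 1–3. Section V treats the law of [1]. Examples and open questions follow in Sections VI and VII.

## II. Problem Formulation

Let $R(\cdot)$ denote counterclockwise rotation, and let $v^\perp=R(\pi/2)v$. For a real number $x$, put $x^\pm=\max(\pm x,0)$. The positive constants $c$ and $C$ may change from line to line. They depend only on the target and on the exponent $a$ below.

A finite family of vectors *positively spans* the plane if it lies in no closed half-plane through the origin. Every vector is then a combination of the family with all coefficients as large as desired.

### A. Angle-constrained Target Formation

There are $n\ge3$ agents with $\dot z_i=u_i\in\mathbb R^2$, indexed modulo $n$. Edge $i$ is $e_i=z_{i+1}-z_i$. It has length $\ell_i>0$ and bearing $g_i=e_i/\ell_i$. The perimeter is $\rho=\sum_i\ell_i$.

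As in [1], the angle $\theta_i\in[0,2\pi)$ is defined by $g_i=R(\theta_i)(-g_{i-1})$. We use the turn $\kappa_i=\theta_i-\pi$, so that $g_i=R(\kappa_i)g_{i-1}$. Stars denote target values.

**Assumption 1.** The target angles are realized by a formation with distinct positions, and $0<|\kappa_i^*|<\pi$ for all $i$.

This is the setting of [1], and it holds throughout. Choose polar angles $\phi_i$ of $g_i$, for $i\in\mathbb Z$, with $\phi_i-\phi_{i-1}=\kappa_i$. Then $\phi^*_{i+n}=\phi_i^*+2\pi r$, where the integer $r$ is the *turning number*. Simple polygons have $r=\pm1$. Define
$$
y_i=\phi_i-\phi_i^*,\qquad \delta_i=\theta_i-\theta_i^*=y_i-y_{i-1},\qquad V=\sum_{i=1}^n|\delta_i|.
$$

We work where $V$ is small. There $\sum_i\delta_i=0$, the sequence $y$ is periodic, and each $\sin\kappa_i$ stays away from zero. Every $y$ with small $V$ is realized with distinct positions: keep $n-2$ target lengths and solve for two consecutive ones.

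The target is *star-shaped* if it has a realization $z^*$ and a point lying strictly on the same side of all its directed edge lines. For simple polygons this is the usual notion, with a kernel of nonempty interior. The pentagram also qualifies.

### B. Control Laws

A *law* is a continuous function $u=u(g_1,\dots,g_n)$, defined for small $V$. It may be designed using the whole target. It is *local* if $u_i$ depends only on $g_{i-1}$ and $g_i$. A local law is *frame-free* if it commutes with rotations. Solutions need not be unique, and our statements concern all maximal solutions.

**Definition 1.** A law is *uniformly convergent* if there is $\eta>0$ such that every solution with $V(0)<\eta$ exists for all $t\ge0$, keeps every $\ell_i$ positive, and has $V(t)\to0$.

Put $\alpha_i=(g_i^\perp)^Tu_i$ and $\beta_i=(g_{i-1}^\perp)^Tu_i$. Then
$$
u_i=\frac{\beta_ig_i-\alpha_ig_{i-1}}{\sin\kappa_i},\qquad
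\ell_i\dot y_i=\beta_{i+1}-\alpha_i,\qquad
\dot\ell_i=g_i^T(u_{i+1}-u_i). \tag{1}
$$
The motion of agent $i$ contributes $-\alpha_i/\ell_i-\beta_i/\ell_{i-1}$ to $\dot\delta_i$. Requiring this to oppose $\delta_i$ for all positive lengths leads to the next definition.

**Definition 2.** A law is *error-reducing* if $\alpha_i,\beta_i\ge0$ whenever $\delta_i\ge0$, and $\alpha_i,\beta_i\le0$ whenever $\delta_i\le0$.

In particular, an agent with zero error is at rest. The law of [1] is
$$
u_i=\operatorname{sgn}(\varepsilon_i)|\varepsilon_i|^a(g_i-g_{i-1}),\qquad \varepsilon_i=\cos\theta_i-\cos\theta_i^*,\quad a\in(0,1]. \tag{2}
$$
It is error-reducing. Indeed, $\alpha_i=\beta_i$ has the sign of $\delta_i$, and $c|\delta_i|^a\le|\alpha_i|\le C|\delta_i|^a$.

For a star-shaped target, place the distinguished point at the origin. After a reflection if necessary, it lies to the left of every edge:
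$$
h_i:=-(g_i^{*\perp})^Tz_i^*=-(g_i^{*\perp})^Tz_{i+1}^*>0 .
$$
We propose the law
$$
u_i=(\delta_i^-)^aR(y_i)z_i^*=(\delta_i^-)^a\left[(g_i^{*T}z_i^*)\,g_i-h_ig_i^\perp\right],\qquad a\in(0,1]. \tag{3}
$$
It is frame-free. It is also error-reducing, because $u_i=0$ when $\delta_i\ge0$, and $\alpha_i,\beta_i\le0$ for small $V$. An agent either waits or moves as it would in a dilation of $z^*$.

## III. Preliminary Results

**Lemma 1.** Under an error-reducing law:

(i) $V$ is nonincreasing.

(ii) For a proper run of agents $I=\{p+1,\dots,q\}$ and either sign, almost everywhere
$$
\frac{d}{dt}\sum_{i\in I}\delta_i^\pm\le\frac{\|u_p\|}{\ell_p}+\frac{\|u_{q+1}\|}{\ell_q}.
$$

(iii) $\max_iy_i$ is nonincreasing and $\min_iy_i$ is nondecreasing. The same holds over the edges of any path whose two end agents are at rest.

*Proof.* Let $\chi_i=1$ if $i\in I$ and $\delta_i<0$, and let $\chi_i=0$ otherwise. By (1), almost everywhere
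$$
\frac{d}{dt}\sum_{i\in I}\delta_i^-=\sum_{j}\left[(\chi_j-\chi_{j+1})\frac{\alpha_j}{\ell_j}+(\chi_j-\chi_{j-1})\frac{\beta_j}{\ell_{j-1}}\right].
$$
Terms with $j\in I$ are nonpositive. The only remaining terms involve $\alpha_p$ and $\beta_{q+1}$. This proves (ii) for one sign, and the other is symmetric. Taking $I$ to be the whole ring proves (i).

At an edge where $y_i$ is maximal, $\alpha_i\ge0\ge\beta_{i+1}$, so $\dot y_i\le0$. The minimum is treated likewise, which proves (iii). ∎

A *left hairpin* is an inclusion-minimal integer interval $[p,q]$ with $\phi_q^*-\phi_p^*\ge\pi$. Its agents are $p+1,\dots,q$, its *end edges* are $p$ and $q$, and its *inner edges* are $p+1,\dots,q-1$. Assumption 1 gives $q\ge p+2$, and minimality gives
$$
\phi_p^*\le\phi_q^*-\pi<\phi_i^*<\phi_p^*+\pi\le\phi_q^*\qquad(p<i<q). \tag{4}
$$
A *right hairpin* is defined in the same way with $\phi_q^*-\phi_p^*\le-\pi$.

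**Lemma 2.** A left hairpin and a right hairpin have no common agent modulo $n$.

*Proof.* Suppose a left hairpin $[p,q]$ shares an agent with a translate $[p',q']$ of a right hairpin. Then $j=\max(p,p')<k=\min(q,q')$. By (4), $\phi_j^*<\phi_k^*$ if $j=p$ or $k=q$. Similarly, $\phi_j^*>\phi_k^*$ if $j=p'$ or $k=q'$. Hence one interval lies in the interior of the other. This is impossible, since inner directions of a hairpin differ by less than $\pi$. ∎

**Lemma 3.** A target that does not have hairpins of both kinds is star-shaped.

*Proof.* By reflection, assume $\phi_q^*>\phi_p^*-\pi$ for all $p\le q$. Then $r\ge0$. If $r=0$, all bearings lie in an open half-plane and the polygon cannot close. So $r\ge1$.

Let $\Psi$ be the convex set of sequences with $\psi_{i+n}=\psi_i+2\pi r$ and
$$
\phi_i^*-\pi<\psi_i<\psi_{i+1}<\phi_i^*\qquad\text{for all }i.
$$
The sequence $U_i=\min_{j\ge i-1}\phi_j^*$ satisfies $\phi_i^*-\pi<U_i\le U_{i+1}\le\phi_i^*$. Thus $(1-\xi)U_i+\xi(2\pi ri/n-b)$ belongs to $\Psi$ if $b$ is large and then $\xi>0$ is small. On $\Psi$ define
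$$
\Pi(\psi)=\prod_{i=1}^n\frac{\sin(\phi_i^*-\psi_i)}{\sin(\phi_i^*-\psi_{i+1})}.
$$

Let $q$ minimize the periodic sequence $\phi_i^*-2\pi ri/n$, so that $\phi_i^*>\phi_q^*$ for $i>q$. Given $\psi\in\Psi$, put $\psi_i'=\max(\psi_i,\phi_q^*)$ for $q<i\le q+n$, and extend by $\psi'_{i+n}=\psi'_i+2\pi r$. Then $\psi'_q=\psi_q$ and $\psi'_{q+1}=\phi_q^*$. The segment from $\psi$ to $\psi'$, without its endpoint $\psi'$, lies in $\Psi$. Along it, the factor of $\Pi$ for edge $q$ tends to infinity and the others have positive limits. So $\sup\Pi=\infty$.

Replacing $(\phi_i^*,\psi_i)$ by $(\pi-\phi_{-i}^*,-\psi_{1-i})$ preserves the hypotheses and inverts $\Pi$. Hence $\inf\Pi=0$, and by convexity some $\psi\in\Psi$ has $\Pi(\psi)=1$.

For this $\psi$ there are periodic radii $\varrho_i>0$ with
$$
\varrho_i\sin(\phi_i^*-\psi_i)=\varrho_{i+1}\sin(\phi_i^*-\psi_{i+1})=:h_i>0.
$$
The points $z_i^*=\varrho_i(\cos\psi_i,\sin\psi_i)^T$ satisfy
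$$
z_{i+1}^*-z_i^*=h_i\left[\cot(\phi_i^*-\psi_{i+1})-\cot(\phi_i^*-\psi_i)\right]g_i^*.
$$
The bracket is positive, and the origin lies strictly to the left of each edge. ∎

**Lemma 4.** Let $V\ge0$ be continuous and $a\in(0,1]$. Suppose that $V(t')\le C_1V(t)$ for all $t'\ge t$, and that $\int_t^\infty V^a\le LV(t)$ for all $t$. If $a=1$, then $V(t)\le C_1V(0)e^{1-t/L}$. If $a<1$, then $V(t)=0$ for $t\ge LV(0)^{1-a}/(1-a)$.

*Proof.* The function $J(t)=\int_t^\infty V^a$ satisfies $\dot J\le-(J/L)^a$ and $J(0)\le LV(0)$. For $a<1$, integrate this inequality. For $a=1$, use $LV(t+L)\le C_1J(t)\le C_1LV(0)e^{-t/L}$. ∎

## IV. Stability Analysis

### A. The Obstruction

A very small hairpin that turns too sharply must either stop or collapse. If two opposite hairpins both stop, their errors can balance, and the whole ring stalls. The next theorem makes this precise.

**Theorem 1.** Suppose the target has hairpins of both kinds. Consider an error-reducing law, and assume that the law is local or that $r\ne0$. Then for every $\eta>0$ at least one of the following holds.

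(a) There is a nonempty open set of formations with $V<\eta$ from which every solution ends in a collision between neighbors in finite time.

(b) There is an equilibrium with distinct positions and $0<V<\eta$.

In particular, the law is not uniformly convergent.

*Proof.* Step 1 constructs a decreasing measure of the size of a hairpin. Step 2 shows that hairpins must stop or collapse. Step 3 combines two of them.

Let $A$ and $B$ be the agent sets of a left hairpin $[p,q]$ and a right hairpin. They are disjoint by Lemma 2. Fix a small $s<\eta/3$. Let $K$ be the compact set of all $y$ with $y_p=0$ such that:

- the errors on $A$ are nonnegative and sum to $s$;
- the errors on $B$ are nonpositive and sum to $-s$;
- all other errors vanish.

On $K$ we have $V=2s$ and $0\le y_i\le s$. Only the directions of inner edges vary, and those of $A$ vary independently of those of $B$. Constants in this proof may depend on $s$ and on the law.

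*Step 1:* On $K$, the difference $\phi_q-\phi_p$ is a constant in $(\pi,2\pi)$. Let $w$ be the unit vector with polar angle $(\phi_p+\phi_q)/2$. Then $w^Tg_p<0$ and $w^Tg_q<0$. By (4), for small $s$ we also have $\kappa_{p+1},\kappa_q>0$, and $w^Tg_i>0$ on inner edges.

Since $\alpha_i,\beta_i\ge0$ on $A$, formula (1) gives $c_1>0$ such that, on $K$,
$$
w^Tg_i\ge c_1\ \ (p<i<q),\qquad w^Tu_{p+1}\ge c_1\|u_{p+1}\|,\qquad w^Tu_q\le-c_1\|u_q\|.
$$
Put $b_i=g_{i-1}^{*\perp}+g_i^{*\perp}$. After decreasing $c_1$, for $i\in A$ we have
$$
b_i^Tu_i\ge\alpha_i+\beta_i-2s\|u_i\|\ge(|\sin\kappa_i|-2s)\|u_i\|\ge c_1\|u_i\|.
$$
Define the linear function
$$
W_A=w^T(z_q-z_{p+1})-\frac{c_1}{4n}\sum_{i=p+2}^{q-1}b_i^T(z_i-z_{p+1}).
$$
For $y$ near $K$, it lies between two positive multiples of the total length of the inner edges. Its derivative is a continuous function of $y$ alone, and on $K$
$$
\dot W_A\le-\frac{c_1}{2}\|u_{p+1}\|-c_1\|u_q\|-\frac{c_1^2}{4n}\sum_{i=p+2}^{q-1}\|u_i\|. \tag{5}
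$$
Reflection gives a function $W_B$ with the same properties.

*Step 2:* Let $H$ be $A$, $B$ or $A\cup B$. Let $W$ be $W_A$, $W_B$ or $W_A+W_B$ accordingly. Call an edge *long* if it is not an inner edge of a hairpin in $H$. Obtain $K'\subseteq K$ by fixing the directions of the long edges at their values at some point of $K$.

*Claim.* If the long bearings positively span the plane and (a) fails, then all agents of $H$ are at rest at some point of $K'$.

Suppose there is no such point. By (5) and compactness, $\dot W\le-2\gamma<0$ on $K'$. Let $K'_\xi$ consist of all $y$ whose long coordinates are within $\xi$ of the fixed values, and for which the errors of the wrong sign have total size at most $\xi$ in each hairpin of $H$. These compact sets decrease to $K'$ as $\xi\downarrow0$. So for some $\xi\in(0,1)$ and $M>0$, all formations with $y\in K'_\xi$ satisfy
$$
V<3s,\qquad W>0,\qquad\dot W\le-\gamma,\qquad\|u_i\|\le M\ \text{ for all }i.
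$$

Put $\tau=\xi/(8M)$. Consider the formations with $y$ in the interior of $K'_{\xi/2}$, all long edges longer than $2$, and $W<\gamma\tau$. This set is open. It is nonempty, because we may choose tiny inner edges and close the polygon by positive spanning.

Follow a solution from this set for $t\le\tau$. While $y\in K'_\xi$, long edges stay longer than $1$ and rotate at rate at most $2M$. The end edges of each hairpin are long, so by Lemma 1(ii) its errors of the wrong sign grow at total rate at most $2M$. Since $2M\tau<\xi/2$, the solution cannot leave $K'_\xi$.

The solution cannot survive until time $\tau$, since $W$ would become negative. Its speeds are bounded and its bearings stay in a compact subset of the domain of the law. Hence an edge length tends to zero. This gives (a), a contradiction, and proves the claim.

*Step 3:* Assume (a) fails. We use the following observation. If successive polar angles in a sequence differ by less than $\pi$, and the angles have range greater than $\pi$, then the corresponding vectors positively span. Indeed, such a sequence cannot jump across the complement of a closed half-plane.

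Suppose $r\ne0$, and take $H=A\cup B$. List the long edges in cyclic order. Count the turn across $A$ as its actual value minus $2\pi$, and the turn across $B$ as its actual value plus $2\pi$. All turns now lie in $(-\pi,\pi)$, and they still sum to $2\pi r$. So the long bearings positively span. The claim gives a point of $K$ where both $A$ and $B$ are at rest.

Suppose instead that the law is local, and take $H=A$. The edges incident to $B$ are long, and their directions have range greater than $\pi$. The claim therefore gives inner directions for which $A$ is at rest. Symmetrically, there are inner directions for which $B$ is at rest. By locality, combining the two choices gives a point of $K$ where both are at rest.

In either case the other agents have zero error and are also at rest. Realizing this point with distinct positions proves (b). ∎

**Remark 1.** For many laws, the second alternative also yields failure on an open set. Suppose the law is frame-free, and that on each side of $\delta_i=0$, near zero, $u_i$ vanishes either identically or nowhere. The equilibrium above then provides $j\in A$ that rests at all small positive errors and $k\in B$ that rests at all small negative errors. Start near $\delta_j=s$, $\delta_k=-s$, with the other errors near zero. Lemma 1(iii), applied to the two paths between $j$ and $k$, keeps these two errors near $\pm s$. Hence $V$ cannot tend to zero.

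### B. Exponential and Finite-time Stability for Star-shaped Targets

**Theorem 2.** For a star-shaped target, law (3) is uniformly convergent. More precisely, there is $\eta>0$, depending only on the target and $a$, such that $V(0)<\eta$ implies
$$
\ell_i(t)\ge(1-CV(0))\,\ell_i(0)>0,\qquad\sum_i\int_0^\infty\|u_i\|\,dt\le C\rho(0)V(0). \tag{6}
$$
If $a=1$, then
$$
V(t)\le CV(0)e^{-ct/\rho(0)}. \tag{7}
$$
If $a<1$, then $V(t)=0$ for $t\ge C\rho(0)V(0)^{1-a}$.

*Proof.* We first bound the lengths from below and then bound the distance traveled. Write $V_0=V(0)$ and $\sigma_i=(\delta_i^-)^a$. Rotate the formation so that $y_1(0)=0$. By Lemma 1, $V(t)\le V_0$ and $|y_i(t)|\le V_0$.

*Step 1:* Since $h_i>0$, the vectors $z_i^*$ and $z_{i+1}^*$ are independent. Choose $w_i$ with $w_i^Tz_i^*=-1$ and $w_i^Tz_{i+1}^*=1$. For small $\eta$,
$$
\frac{d}{dt}w_i^Te_i=\sigma_{i+1}w_i^TR(y_{i+1})z_{i+1}^*-\sigma_iw_i^TR(y_i)z_i^*\ge0.
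$$
Also $w_i^Te_i=\ell_iw_i^TR(y_i)g_i^*$ and $w_i^Tg_i^*>0$. This proves the first bound in (6). As speeds are bounded, solutions exist for all time.

*Step 2:* All $\alpha_j$ and $\beta_j$ are nonpositive. If $\delta_i>0$, then $u_i=0$, and (1) gives $\dot\delta_i\le0$. Thus $\delta_i^+$ is nonincreasing.

Fix $T$ with $V(T)>0$. Some agent $k$ has $\delta_k(T)>0$, so it has been at rest throughout $[0,T]$. Put $D_i=\int_0^T\sigma_i\,dt$, so that $D_k=0$. For small $\eta$,
$$
\frac{d}{dt}(g_i^{*\perp})^Te_i\le-\frac{h_i}{2}\sigma_{i+1}+2h_i\sigma_i,\qquad|(g_i^{*\perp})^Te_i|\le V_0\ell_i.
$$
Integrate, and use $\ell_i(T)\le\ell_i(0)+C(D_i+D_{i+1})$, to obtain
$$
\frac{h_i}{2}D_{i+1}\le2h_iD_i+2V_0\ell_i(0)+CV_0(D_i+D_{i+1}).
$$
For small $\eta$ this gives $D_{i+1}\le CD_i+CV_0\ell_i(0)$. Induction around the ring from $k$ yields $\sum_iD_i\le C\rho(0)V_0$.

Once $V$ vanishes, all agents remain at rest. The second bound in (6) follows, and so $\rho(t)\le2\rho(0)$ for small $\eta$. Now restart the estimate at time $t$. Since $\sum_i\sigma_i\ge(V/2)^a$, we obtain $\int_t^\infty V^a\le C\rho(0)V(t)$. Lemma 4 completes the proof. ∎

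**Corollary 1.** The following are equivalent.

(i) Some error-reducing local law is uniformly convergent.

(ii) The target does not have hairpins of both kinds.

(iii) The target is star-shaped.

If $r\ne0$, the word "local" may be deleted from (i).

*Proof.* Theorem 1, Lemma 3 and Theorem 2 give (i)⇒(ii)⇒(iii)⇒(i). ∎

### C. Stability without Error Reduction

The obstruction does not come from a lack of information alone. In the next law, an agent may move in a direction that increases its own error.

**Theorem 3.** If no two target edges are parallel, there is a uniformly convergent frame-free law that is Lipschitz in the bearings. It satisfies (6) and (7) whenever $V(0)$ is below a threshold depending only on the target.

*Proof.* By Lemma 3 and Theorem 2 with $a=1$, we may assume that there are hairpins of both kinds. Steps 1 and 2 construct the law. Step 3 bounds the total rotation of the edges, and Step 4 controls their lengths.

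*Step 1:* Take an integer interval that starts with a left hairpin and ends with a later right hairpin. Let $m$ maximize $\phi_i^*$ on it. Let $I$ be the maximal interval containing $m$ on which $\phi_i^*>\phi_m^*-\pi$.

The interval $I$ lies inside the first interval and contains $m\pm1$. Its bearings lie in an open half-plane, so $|I|\le n-1$. Reverse the numbering if necessary so that the minimizer of $\phi_i^*$ on $I$ precedes $m$, and give that minimizer the index $0$.

Put $q=\max I+1$. Then $1\le m\le q-2$ and $q\le n-1$. Since no edges are parallel,
$$
\phi_0^*<\phi_i^*<\phi_m^*\quad(0<i<q,\ i\ne m),\qquad
\phi_0^*-\pi<\phi_q^*<\phi_m^*-\pi<\phi_0^*. \tag{8}
$$

*Step 2:* We choose two vectors $v_i^+$ and $v_i^-$ for each $1\le i\le n-1$. Fix a small $\xi>0$. For $i\le q$ they are unit vectors with these polar angles:

| | $v_i^-$ | $v_i^+$ |
|---|---|---|
| $1\le i\le m$ | $\phi_0^*+(i-1)\xi$ | $\phi_0^*+\pi-i\xi$ |
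| $m<i<q$ | $\phi_0^*+(i-1)\xi$ | $\phi_m^*-(i-m-1)\xi$ |
| $i=q$ | $\phi_m^*-(q-m-1)\xi-2\pi$ | $\phi_0^*+(q-1)\xi$ |

The sector of directions $(\phi_m^*-2\pi,\phi_0^*)$ is wider than $\pi$. It therefore contains a pair $\pm w$ parallel to no edge. For $i>q$, let $v_i^\pm$ be the two vectors $\xi z_i^*\pm w$, labeled so that $v_i^+$ points to the left of $g_i^*$.

For small $\xi$, (8) gives two properties.

- **(P1)** $\pm(g_i^{*\perp})^Tv_i^\pm>0$ for $1\le i\le n-1$.
- **(P2)** For $1\le i\le n-2$, both $v_{i+1}^\pm$ lie in the open sector running from $v_i^-$ through $g_i^*$ to $v_i^+$.

For $i>q$, property (P2) holds because passing from $i$ to $i+1$ adds $\xi e_i^*$ to both vectors.

With a gain $\nu\in(0,1)$ to be chosen, the law is
$$
u_0=0,\qquad u_i=\nu^{2i}R(y_{i-1})\left(\delta_i^+v_i^++\delta_i^-v_i^-\right)\quad(1\le i\le n-1). \tag{9}
$$
It is Lipschitz. It is frame-free because $R(y_{i-1})$ is the rotation taking $g_{i-1}^*$ to $g_{i-1}$. Note that $v_1^-=g_0^*$ and $v_{m+1}^+=g_m^*$. The table therefore gives
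$$
\beta_1\ge0,\qquad\beta_{m+1}\le0,\qquad\beta_i\le0\ \text{ if }1\le i\le m\text{ and }\delta_i\le0. \tag{10}
$$

*Step 3:* Write $\alpha_i=\nu^{2i}\hat\alpha_i(\delta_i)$ and $\beta_i=\nu^{2i}\hat\beta_i(\delta_i)$, with $\hat\beta_n=0$. These functions vanish at zero and do not depend on $\nu$. Near zero they have a common Lipschitz constant $C_0$. By (P1), all difference quotients of $\hat\alpha_i$ there are at least some $c_0>0$, for $1\le i\le n-1$. Set $\nu=c_0/(4C_0)$.

By (1) and (10), $y_0$ is nondecreasing. At an index attaining $\max_{0\le i\le m}y_i$, we have $\alpha_i\ge0$ and, by (10), $\beta_{i+1}\le0$. So this maximum is nonincreasing, and therefore
$$
\int|\dot y_0|\,dt\le V(0). \tag{11}
$$

For $1\le i\le n-1$, put
$$
f_i=\nu^2\hat\beta_{i+1}(\delta_{i+1})-\hat\alpha_i(\delta_i)=\nu^{-2i}\ell_i\dot y_i.
$$
Since $f_i$ and $\dot y_i$ have the same sign, almost everywhere
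$$
\frac{d}{dt}|f_i|\le-c_0|\dot y_i|+C_0|\dot y_{i-1}|+\nu^2C_0\left(|\dot y_i|+|\dot y_{i+1}|\right).
$$
The last term is absent for $i=n-1$. The inequality also holds almost everywhere on $\{f_i=0\}$, where both $\dot y_i$ and the left side vanish. Multiplying by $\nu^i$ and summing gives
$$
\frac{d}{dt}\sum_{i=1}^{n-1}\nu^i|f_i|\le\frac{c_0}{4}\left(|\dot y_0|-\sum_{i=1}^{n-1}\nu^i|\dot y_i|\right).
$$
Together with (11) and $|f_i|\le CV$, this proves
$$
\int\sum_{i=0}^{n-1}|\dot y_i|\,dt\le CV(0). \tag{12}
$$
Hence $V(t)\le CV(0)$. For small $V(0)$, the solution thus stays in the region where these estimates apply.

*Step 4:* Let $\mathcal R_i$ be the union of the closed rays through $v_i^\pm$, and let $\mathcal R_0=\mathcal R_n=\{0\}$. Suppose $x\in\mathcal R_i$ and $x'\in\mathcal R_{i+1}$ are not both zero and have equal components along $g_i^{*\perp}$. Then $g_i^{*T}(x'-x)>0$. This follows from (P1) and (P2) for $i\ge1$, and from the table for $i=0$.

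By homogeneity and compactness, all $x\in\mathcal R_i$ and $x'\in\mathcal R_{i+1}$ therefore satisfy
$$
g_i^{*T}(x'-x)+C\left|(g_i^{*\perp})^T(x'-x)\right|\ge c\left(\|x\|+\|x'\|\right).
$$
For small $\delta_i$, the left side remains nonnegative when $x$ is replaced by $R(-\delta_i)x$. By (9), $R(-y_i)\dot e_i$ has the form $x'-R(-\delta_i)x$. Hence
$$
\dot\ell_i\ge-C\ell_i|\dot y_i|.
$$
With (12), this proves the first bound in (6) and global existence.

Finally, $c_0|\delta_i|\le|f_i|+C_0|\delta_{i+1}|$ for $1\le i\le n-2$, and $c_0|\delta_{n-1}|\le|f_{n-1}|$. Backward induction and $\sum_i\delta_i=0$ give
$$
V\le C\sum_i|f_i|\le C\rho\sum_i|\dot y_i|.
$$
Since $\sum_i\|u_i\|\le CV$, we have $\dot\rho\le C\rho\sum_i|\dot y_i|$. By (12), $\rho(t)\le2\rho(0)$ for small $V(0)$. Restarting (12) at time $t$ now gives $\int_t^\infty V\le C\rho(0)V(t)$, and $V(t')\le CV(t)$ for $t'\ge t$. The second bound in (6) follows, and Lemma 4 gives (7). ∎

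## V. Formation Behaviors in the Plane

We now return to law (2). It can cause collisions even for convex targets.

**Theorem 4.** Suppose the target is neither a triangle nor a parallelogram, and let $a\in(0,1]$. There is an index $i$ with the following property. For every small $s>0$, there is a nonempty open set of formations with $V<9s$ from which every solution of (2) ends in a collision of agents $i$ and $i+1$ before time $s^{1-a}$.

This set contains formations with $\ell_i\ge cs^{1+k}$ and all other lengths in $[2,C]$. Here $k=0$ if $\kappa_i^*+\kappa_{i+1}^*\ne0$, and $k=1$ otherwise.

*Proof.* A minimal positively spanning family in the plane has either three vectors, or four vectors in two opposite pairs [13]. So there is an edge $i$ such that the other target bearings positively span. By reflection, assume $\kappa_i^*+\kappa_{i+1}^*\ge0$.

Consider the formations with $\delta_i,\delta_{i+1}\in(s,2s)$, $V<9s$, and $\ell_j>2$ for $j\ne i$. By positive spanning, these exist for every small $\ell_i$, with the other lengths at most $C$.

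By Lemma 1(i), all speeds stay below $Cs^a$. Let $\tau=\xi s^{1-a}$, where $\xi\in(0,1)$ is a small constant. Up to time $\tau$, the edges other than $i$ remain longer than $1$ and rotate by at most $C\xi s$. Thus
$$
\delta_i+\delta_{i+1}=y_{i+1}-y_{i-1}\ge s .
$$
Lemma 1(ii) also gives $\delta_i^-+\delta_{i+1}^-\le C\xi s$. For small $\xi$, it follows that
$$
\alpha_i+\alpha_{i+1}\ge cs^a,\qquad\sin\frac{\kappa_i+\kappa_{i+1}}{2}\ge cs^k.
$$

Put $\lambda_j=\tan(\kappa_j/2)$. For law (2), formula (1) becomes
$$
\dot\ell_i=-\alpha_i\lambda_i-\alpha_{i+1}\lambda_{i+1},\qquad \ell_i\dot y_i=\alpha_{i+1}-\alpha_i.
$$
Therefore $Q=\ell_i\cos(\kappa_i/2)\cos(\kappa_{i+1}/2)$ satisfies
$$
\begin{aligned}
\dot Q&=-\frac{\alpha_i+\alpha_{i+1}}{2}\sin\frac{\kappa_i+\kappa_{i+1}}{2}+\frac Q2\left(\lambda_i\dot y_{i-1}-\lambda_{i+1}\dot y_{i+1}\right)\\
&\le-s^a\left(c_2s^k-C_2Q\right)
\end{aligned}
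$$
for some constants $c_2,C_2>0$.

Restrict the initial formations further by $\ell_i(0)<\tfrac12c_2\xi s^{1+k}$. For small $s$ we then have $\dot Q\le-\tfrac12c_2s^{a+k}$. So $Q$, and hence $\ell_i$, reaches zero before time $\tau$. ∎

**Remark 2.** Theorem 4 is consistent with [1, Theorem 2], where the admissible error depends on the initial positions. For $a=1$ and perimeter of order one, the displacement bound there excludes collisions when the error is a small multiple of the smallest distance. The case $k=0$ shows that this linear order cannot be improved. It includes every convex target covered by Theorem 4.

## VI. Examples

The decagon and the pentagram simulated in [1] both fall under Theorem 4. Both are star-shaped, so law (3) stabilizes them with a tolerance independent of the lengths. The same is true of an L-shaped hexagon.

A U-shaped octagon has six turns of $90^\circ$ and two consecutive turns of $-90^\circ$. The latter form a right hairpin, and $r=1$. By Theorem 1, no error-reducing law is uniformly convergent for it, even with access to every bearing in a common frame.

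Now perturb this octagon so that the two negative turns sum to less than $-180^\circ$ and no edges are parallel. Theorems 1 and 3 then both apply. Uniform convergence is possible, but only by laws that are not error-reducing.

## VII. Conclusion

For continuous, static, error-reducing local laws, star-shapedness decides whether the stability guarantee of [1] can be made independent of the distances. Dropping error reduction removes the obstruction for all targets without parallel edges.

Our results have three limits. First, we do not know whether Theorem 3 extends to all targets with parallel edges. Second, the colliding formations in Theorem 1 may cross themselves, so the criterion could change if only simple initial polygons were allowed. Third, the uniform guarantees concern neighbors. For other pairs, (6) excludes collisions when their initial distance exceeds $C\rho(0)V(0)$.
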